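# Flatten, Then Project: The Distortion Threshold of Oblivious Dimension Reduction for Product Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Euclidean, spherical or hyperbolic space has a Johnson–Lindenstrauss lemma: a random map, drawn without seeing the data, preserves the distances among $n$ points to within $1+\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$. Mixed-curvature representations live in products of many such spaces, and projecting each factor leaves their number unchanged. We determine the cost of reducing that number.

Let $M^m$ be the $\ell_2$ product of $m$ copies of a metric space $M$, and let $c_2(M)$ be the Euclidean distortion of $M$. Flattening the factors and applying a Gaussian matrix achieves any distortion above $c_2(M)$ in dimension $O(\log n)$. We prove that this threshold is exact for targets built from normed spaces and constant-curvature spaces. For any fixed distortion below $c_2(M)$, every oblivious map into such a target, however nonlinear, needs dimension $\min\{m,n\}^{\Omega(1)}$. The threshold is $\pi/2$ for spheres. For hyperbolic balls of radius $R$ it is $1+\Theta(R^2)$ when $R$ is small and $\Theta(\sqrt{\log R})$ when $R$ is large.

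For products of hyperbolic planes we also prove a bound with absolute constants. An oblivious map into a mixed-curvature product with $k$ hyperbolic factors, of any dimensions and curvatures, has distortion $\Omega(\sqrt{\min\{\log R,\,m/k,\,n/k\}})$ on inputs of radius $R$ in each factor.

## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma has two useful features. Its target dimension does not depend on the source dimension, and its map can be drawn before the data arrive. Both survive in hyperbolic space. One can keep the height in the half-space model and project the other coordinates (Benjamini & Makarychev, 2009). One can also keep the radius and project the direction, as in the RAP map of Liu et al. (2026).

Many representations use a product of curved spaces rather than one (Gu et al., 2019), and Liu et al. name the extension to such products as their next step. A product of a thousand hyperbolic planes is high-dimensional, although no factor has a coordinate to spare. This raises the question: *can a random map reduce the number of factors of a product manifold while preserving its distances?*

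**Challenges.** A lower bound faces two difficulties. **First**, curvature inequalities alone do not give one, since the target may be curved exactly like the source. Keeping one random factor and rescaling it even preserves every squared distance in expectation. **Second**, the map need not be linear or continuous, and it may fail completely on a small fraction of pairs.

**Our approach.** We combine two kinds of test pairs. Pairs that differ in one factor force every factor to have little influence on the output. A central limit effect then takes over on pairs that differ in many factors, and the output behaves as if its inputs were Gaussian. Gaussian inputs admit configurations that do not exist in $M^m$. In these configurations, the triangle inequality of the target forces distortion $c_2(M)$.

**Contributions.**

- We show that $c_2(M)$ is the exact threshold between logarithmic and polynomial target dimension for oblivious maps on $M^m$ (Proposition 1 and Theorem 3). The factor $M$ is arbitrary. The target is any product of a normed space and constant-curvature spaces.
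- We deduce that, for these targets, products of hyperbolic balls have no oblivious $(1+\varepsilon)$-JL lemma at any fixed radius. In particular, the quadratic curvature penalty of tangent-space projection, which can be removed for one factor, is unavoidable for many.
- For products of hyperbolic planes and mixed-curvature targets, we show that distortion $D$ requires $\Omega(\min\{m,n\}/D^2)$ hyperbolic factors once the radius exceeds $e^{CD^2}$ (Theorem 4).

## 2 Related Work

**Hyperbolic dimensionality reduction.** Benjamini & Makarychev (2009) proved a JL lemma for one hyperbolic space, and Deng et al. (2026) refined their analysis. Liu et al. (2026) analyze RAP under radius and separation assumptions, and bound the error of tangent-space projection by $\varepsilon+O(cR^2)$ at curvature $-c$. HoroPCA (Chami et al., 2021) and nested hyperbolic spaces (Fan et al., 2022) fit the map to the data. All of these treat a single factor.

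**Limits of JL and sketching.** Johnson & Naor (2010) showed that a normed space with a linear JL lemma is nearly Hilbertian. Andoni et al. (2018) derived embeddings of normed spaces from sketches by passing to product spaces. Theorem 3 is in the same spirit, but concerns powers of arbitrary metric spaces and gives an exact distortion. Its proof uses the duality of Linial et al. (1995) and the invariance principle of Mossel et al. (2010). The idea of realizing a semidefinite solution by correlated Gaussians comes from Raghavendra (2008).

**Trees and coarse differentiation.** A binary tree of depth $h$ has Euclidean distortion $\Theta(\sqrt{\log h})$ (Bourgain, 1986). Matoušek (1999) and Lee et al. (2009) reproved the lower bound using forks. Those arguments do not apply to hyperbolic targets, which contain trees. Theorem 4 combines forks with coarse differentiation in the style of Eskin et al. (2012), and with a rigidity property of bounded, nearly linear functions related to Friedgut et al. (2002).

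## 3 Preliminaries

All products carry the $\ell_2$ metric. A *space form* is a Euclidean space, a sphere with its geodesic metric, or a hyperbolic space, of any finite dimension and any curvature. A hyperbolic space of curvature $-1/\rho^2$ has *curvature radius* $\rho$. We write $\mathbb H^d$ when $\rho=1$, and $B^d_R$ for a closed ball of radius $R$ in $\mathbb H^d$. At curvature $-c$, read $\sqrt c\,R$ for $R$. The letter $C$ denotes absolute constants.

**Distortion.** The distortion of $f$ on a set is the supremum of $d(fx,fy)/d(x,y)$ divided by its infimum, over distinct pairs. It is infinite if the infimum is zero. The least distortion of a map from $M$ to a Hilbert space is $c_2(M)$. By compactness, this is the supremum of $c_2$ over the finite subsets of $M$.

**Half-space coordinates.** Write points of $\mathbb H^d$ as $(z,t)\in\mathbb R^{d-1}\times\mathbb R$, with metric $dt^2+e^{-2t}|dz|^2$. The distance $r$ between $(z,t)$ and $(z',t')$ satisfies
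$$\sinh^2(r/2)=\frac{|z-z'|^2+(e^t-e^{t'})^2}{4e^{t+t'}}.\tag{1}$$
If $t\le t'$ and $u_0=\max\{t',\log|z-z'|\}$, then
$$u_0-t\ \le\ r\ \le\ (u_0-t)+(u_0-t')+1.\tag{2}$$
The left inequality follows from (1). For the right one, go up to height $u_0$, across, and down.

## 4 Methodology

### 4.1 Problem Definition

A random map $\Phi:X\to Y$ is an **$(n,D)$-oblivious projection** if, for every set of at most $n$ points of $X$, the distortion of $\Phi$ on that set is at most $D$ with probability at least $1/2$. We assume no linearity, continuity or computability. Throughout, $n\ge2$ and $k\ge1$.

### 4.2 Vanilla Method I: Factorwise Projection

Let $\Gamma$ be a Gaussian JL matrix. Use $v\mapsto\Gamma v$ on a Euclidean factor, $u\mapsto\Gamma u/|\Gamma u|$ on a sphere, and $(z,t)\mapsto(\Gamma z,t)$ on a hyperbolic factor.

If $\Gamma$ multiplies $|z-z'|$ by $\lambda$, the hyperbolic distance changes by a factor between $1$ and $\lambda$ (Deng et al., 2026, Lemma 13). If $\Gamma$ is a $(1\pm\varepsilon)$-isometry on the span of $u,u'$, their angle changes by a factor $1\pm O(\varepsilon)$. This method therefore has distortion $1+\varepsilon$, but it keeps all $m$ factors.

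### 4.3 Vanilla Method II: Flatten, Then Project

The second method discards curvature.

> **Proposition 1 (Flattening).** If $D>c_2(M)$, then $M^m$ has an $(n,D)$-oblivious projection into $\mathbb R^k$ with $k=O_{M,D}(\log n)$, for every $m$.

*Proof.* Embed every factor in a Hilbert space, take the direct sum, and apply a Gaussian JL map. ∎

> **Proposition 2 (Cost of flattening).** Uniformly in $d\ge2$, we have $c_2(B_R^d)=1+\Theta(R^2)$ for $R\le2$, and $c_2(B_R^d)=\Theta(\sqrt{\log R})$ for $R\ge2$. Every sphere has $c_2=\pi/2$.

These estimates follow from standard arguments, given in Appendix A.

### 4.4 Main Result: Flattening Is Optimal

> **Theorem 3 (Exact threshold).** Let $M$ be a metric space and $1\le D<c_2(M)$. There is $\theta=\theta(M,D)>0$ with the following property. Let $Y$ be the product of a normed space of dimension at most $k$ and at most $k$ space forms. If $M^m$ has an $(n,D)$-oblivious projection into $Y$, then
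> $$k\ge\theta\min\{m,n\}^{\theta}.$$

The dimensions and curvatures of the space forms are unrestricted. The proof is in Appendix C.

The exponent $\theta$ deteriorates as $D$ grows. For hyperbolic sources and mixed-curvature targets, a different argument removes this loss (Appendix D).

> **Theorem 4 (Linear lower bound).** Let $2\le R\le\infty$. Let $Y$ be a product of at most $k$ hyperbolic spaces and any finite number of spheres and Euclidean spaces. Every $(n,D)$-oblivious projection of $(B_R^2)^m$ into $Y$ satisfies
> $$D^2\ge\frac1C\min\Big\{\log R,\ \frac mk,\ \frac nk\Big\}.$$

## 5 Analysis and Discussion

**Curved targets give no advantage.** Take $m\ge n\to\infty$ and a budget $k=n^{o(1)}$ with $k/\log n\to\infty$. Over the targets of Theorem 3, the optimal distortion then tends to $c_2(M)$.

| Factor | One copy | Many copies |
|---|---|---|
| Euclidean space | $1$ | $1$ |
| Sphere | $1$ | $\pi/2$ |
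| Hyperbolic ball, $R\le2$ | $1$ | $1+\Theta(R^2)$ |
| Hyperbolic ball, $R\ge2$ | $1$ | $\Theta(\sqrt{\log R})$ |
| Whole hyperbolic space | $1$ | $\infty$ |

For mixed-curvature targets, Theorem 4 shows that $\Theta(\sqrt{\log R})$ remains optimal for all $k\le\min\{m,n\}/\log R$. With no bound on the radius, the distortion is $\Omega(\sqrt{\min\{m,n\}/k})$.

**Scope.** The theorems concern the worst pair in the data set, rather than the mean error. They do not restrict maps fitted to the data. They also do not cover all target manifolds; positive definite matrices are one open case. We have not optimized the constants.

## 6 Conclusion

Oblivious projection can shrink each factor of a product manifold at almost no cost, but merging many factors costs their full Euclidean distortion. Among normed and mixed-curvature targets of subpolynomial dimension, flattening followed by a Gaussian matrix is asymptotically optimal. It remains open whether the exponent in Theorem 3 can always be taken to be $1$.

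---

# Appendix

## A Proof of Proposition 2

*Spheres.* The chordal embedding has distortion $\pi/2$. A great circle contains rescaled copies of all even cycles, whose Euclidean distortion tends to $\pi/2$ (Linial & Magen, 2000).

*Small balls.* The logarithmic map at the center has distortion at most $\sinh(R)/R$. For the lower bound, take three boundary points at mutual angles $2\pi/3$. Their mutual distance $s$ satisfies $\sinh(s/2)=\frac{\sqrt3}2\sinh R$. In Hilbert space, $\sum_{i<j}|v_i-v_j|^2\le3\sum_i|v_i-v_0|^2$, where $i,j\in\{1,2,3\}$. Hence $c_2\ge s/(\sqrt3R)\ge1+R^2/C$.

*Large balls, lower bound.* Let $T_h$ be the binary tree of depth $h$. Send the word $b_1\cdots b_j$ to $(\sum_ib_i4^{-i},\,-j\log4)$. By (1), distinct vertices at tree distance $a$ go to points with $\sinh^2(r/2)=\Theta(4^a)$. Thus
$$T_h\text{ embeds in }B^2_{Ch}\text{ with distortion at most }C.\tag{3}$$
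Now apply Bourgain's bound $c_2(T_h)=\Omega(\sqrt{\log h})$.

*Large balls, upper bound.* We adapt Bourgain's tree embedding. Choose unit vectors $\psi_s(z)$ in a Hilbert space with $\langle\psi_s(z),\psi_s(z')\rangle=\exp(-e^{-2s}|z-z'|^2)$. Put $w(u)=\sqrt{1+\min\{u_+,2R\}}-1$, and let $F(z,t)$ be the function $s\mapsto w(s-t)\psi_s(z)$. Differences of these functions lie in $L^2(ds)$.

The squared vertical speed of $F$ is $\int w'^2=O(\log R)$. Its squared horizontal speed is at most $2\int w(u)^2e^{-2u}du=O(1)$. So $F$ is $O(\sqrt{\log R})$-Lipschitz.

Take two points as in (2), with $2\le r\le2R$. For $t<s<u_0$, either $w(s-t')=0$ or $\langle\psi_s(z),\psi_s(z')\rangle\le1/e$. Their squared image distance is therefore at least $(1-e^{-2})\int_0^{r/4}w^2\ge r^2/C$.

To handle $r\le2$, append the Hilbert embedding with squared distances $2\log\cosh r$ (Faraut & Harzallah, 1974), which is $1$-Lipschitz. ∎

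## B From a Random Map to a Fixed Map

Given $f$, call a pair *good* if $d(x,y)\le d(fx,fy)\le D\,d(x,y)$, and *bad* otherwise.

**Lemma 5.** Suppose a finite space $X$ has an $(n,D)$-oblivious projection into $Y$, with $n\ge4$. Let $\nu$ be a probability measure on $X\times X$. After rescaling $Y$, there is $f:X\to Y$ with $\nu(\text{bad})\le12/n$.

*Proof.* Diagonal pairs are good, so assume $\nu$ gives them no mass. Draw $q=\lfloor n/2\rfloor$ independent pairs from $\nu$. By Fubini, some fixed $f$ has distortion at most $D$ on the sample with probability at least $1/2$.

Let $Z=d(fx,fy)/d(x,y)$. Let $\lambda_-$ be the least value with $\nu(Z\le\lambda_-)\ge2/q$, and $\lambda_+$ the greatest with $\nu(Z\ge\lambda_+)\ge2/q$. The sample meets both events with probability at least $1-2e^{-2}>1/2$. Hence $\lambda_->0$ and $\lambda_+\le D\lambda_-$.

Rescale so that $\lambda_-=1$. Then $\nu(\text{bad})\le4/q\le12/n$. ∎

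## C Proof of the Exact Threshold

We construct test pairs, prove an inequality for normed targets, and then reduce space forms to normed spaces.

### C.1 Test Pairs and a Gaussian Triangle

Passing to a subset, assume that $M$ is finite and $c_2(M)>D$. By the duality of Linial et al. (1995), there are symmetric nonnegative weights $a_{pq},b_{pq}$ whose graph Laplacians satisfy $L_a\preceq L_b$, and such that $A>D^2B>0$, where
$$A=\frac1{|M|}\sum_{p,q}a_{pq}d(p,q)^2,\qquad B=\frac1{|M|}\sum_{p,q}b_{pq}d(p,q)^2.$$
Fix $\varepsilon>0$ so small that
$$(1-\varepsilon)\sqrt A>(1+\varepsilon)\big(\sqrt{1+\varepsilon}+6\varepsilon\big)D\sqrt B.\tag{4}$$
For a sufficiently small fixed $t>0$, the symmetric matrices
$$P=I-tL_a,\qquad Q=I-\tfrac14(1+\varepsilon)tL_b$$
are stochastic and satisfy
$$Q^2\preceq I-\tfrac t2L_b\preceq\tfrac12(I+P).$$
Set $\gamma=\varepsilon^2tB/\operatorname{diam}(M)^2$.

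Let $x$ be uniform in $M^m$. Define four more points, each of them uniform:

- $y$ takes an independent $P$-step from $x$ in every coordinate;
- $z$ takes an independent $Q$-step in every coordinate;
- $x^\gamma$ resamples each coordinate independently with probability $\gamma$;
- $x^\bullet$ resamples one uniformly chosen coordinate.

As $m\to\infty$, the law of large numbers and Jensen's inequality give
$$\begin{gathered}\mathbb E\,d(x,y)\ge(1-o(1))\sqrt{mtA},\\ 2\,\mathbb E\,d(x,z)\le\sqrt{(1+\varepsilon)mtB},\qquad \mathbb E\,d(x,x^\gamma)\le\varepsilon\sqrt{mtB}.\end{gathered}\tag{5}$$

Let $\chi(p)$ list the values at $p$ of an orthonormal basis of the mean-zero functions on $M$, under the uniform measure. Write the restrictions of $P,Q$ in this basis. Then $\chi(x_i)$ has mean zero and identity covariance. Its cross-covariances with $\chi(y_i)$ and $\chi(z_i)$ are $P$ and $Q$.

Take independent standard Gaussian vectors $G^0,G',G''$ and put
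$$G^\pm=QG^0+\Big(\frac{I+P}2-Q^2\Big)^{1/2}G'\pm\Big(\frac{I-P}2\Big)^{1/2}G''.\tag{6}$$
The pair $(G^+,G^-)$ has the same first two moments as $(\chi(x_i),\chi(y_i))$. Both pairs $(G^\pm,G^0)$ have those of $(\chi(x_i),\chi(z_i))$. So in the Gaussian model, a $P$-step is the result of two $Q$-steps.

### C.2 An Inequality for Normed Targets

**Lemma 6.** There are $C_0$ and $\theta_0\in(0,1)$, depending only on $|M|$ and $\gamma$, with the following property. Let $g$ map $M^m$ into a $K$-dimensional normed space, and put $J^3=\mathbb E\|g(x)-g(x^\bullet)\|^3$. Then
$$\mathbb E\|g(x)-g(y)\|\le2\,\mathbb E\|g(x)-g(z)\|+6\,\mathbb E\|g(x)-g(x^\gamma)\|+C_0KJm^{1/2-\theta_0}.$$

*Proof.* Assume $J>0$, since otherwise $g$ is constant. By John's theorem, there is a Euclidean norm with $|v|\le\|v\|\le\sqrt K|v|$.

Expand $g=\sum_{S\subseteq[m]}g_S$ orthogonally, where $g_S$ is multilinear in $(\chi(x_i))_{i\in S}$. The influence $I_i=\sum_{S\ni i}\mathbb E|g_S|^2$ is half the mean squared change in $g$ when coordinate $i$ is resampled. By Jensen's inequality,
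$$\sum_iI_i\le mJ^2,\qquad\sum_iI_i^{3/2}\le mJ^3.$$

*Truncation.* For an integer $r\ge1$, put $p=\sum_{|S|\le r}(1-\gamma)^{|S|}g_S$. The same sum over all $S$ equals $\mathbb E[g(x^\gamma)\mid x]$. Hence
$$\mathbb E\|g(x)-p(x)\|\le\mathbb E\|g(x)-g(x^\gamma)\|+e^{-\gamma r}\sqrt{Km}\,J.\tag{7}$$

*Replacement.* We use hypercontractivity in the following form (Mossel et al., 2010, Section 3). There is $C_1\ge2$, depending only on $|M|$, such that
$$\mathbb E|w|^3\le C_1^r(\mathbb E|w|^2)^{3/2}$$
for every multilinear polynomial $w$ of degree at most $r$ in independent vectors, each distributed as $\chi(x_i)$ or as a standard Gaussian. Minkowski's inequality extends this to Euclidean-valued $w$.

Let $\Psi(v)=\mathbb E\|v+sG\|$, with $G$ standard Gaussian in $\mathbb R^K$. Then $|\Psi(v)-\|v\||\le sK$, and the third derivative of $\Psi$ has norm at most $C\sqrt K/s^2$.

In $\mathbb E\Psi(p(x)-p(y))$, replace the pairs $(\chi(x_i),\chi(y_i))$ one at a time by independent copies of $(G^+,G^-)$. The argument of $\Psi$ is affine in the pair being replaced, and the first two moments agree. By Taylor's formula, step $i$ costs at most $C\sqrt Ks^{-2}C_1^rI_i^{3/2}$. Here hypercontractivity is applied to each copy of $p$ separately.

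Choose $s=m^{1/3}J$, and write $\mathbf G^\pm,\mathbf G^0$ for $m$ independent copies of (6). We obtain
$$\Big|\,\mathbb E\|p(x)-p(y)\|-\mathbb E\|p(\mathbf G^+)-p(\mathbf G^-)\|\,\Big|\le CKC_1^rm^{1/3}J.\tag{8}$$
The same bound compares $(x,z)$ with $(\mathbf G^\pm,\mathbf G^0)$.

*Conclusion.* Apply the triangle inequality to $p(\mathbf G^+),p(\mathbf G^0),p(\mathbf G^-)$. Transfer its three terms to $g$ using (8) three times and (7) six times. Finally, take $r=1+\lfloor\log m/(12\log C_1)\rfloor$. ∎

### C.3 From Space Forms to Normed Spaces

**Lemma 7.** For every space form $Z$ and $\Lambda\ge2$, there is a random map $g:Z\to\ell_\infty^N$, with $N=O_\varepsilon(\log\Lambda)$, such that:

1. $(\mathbb E\|gp-gq\|^3)^{1/3}\le(1+\varepsilon)d(p,q)$ for all $p,q$;
2. $\mathbb E\|gp-gq\|\ge(1-\varepsilon)d(p,q)$ whenever $1\le d(p,q)\le\Lambda$.

*Proof.* It suffices to obtain errors $O(\varepsilon)$.

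*Bounded dimension.* Apply the maps of Section 4.2 with $d_0$ rows. As $d_0\to\infty$, the distance ratio tends to $1$ in probability, uniformly over spaces and pairs. Its fourth moment is bounded for $d_0\ge10$. On a sphere, this is because the ratio is at most $\pi|\Gamma v|/|\Gamma u|$, where $v=(u-u')/|u-u'|$. The ratio therefore tends to $1$ in $L^3$, and we may assume that $\dim Z$ depends only on $\varepsilon$.

*One scale.* For each $a>0$, we construct a random $(1+\varepsilon)$-Lipschitz real function with the following property. Each pair at distance $r\in[a,2a]$ is separated by $(1-O(\varepsilon))r$ with probability $\Omega_\varepsilon(1)$. Taking $O_\varepsilon(1)$ independent copies at every dyadic scale in $[1/2,2\Lambda]$ then proves the lemma. Let $A_0$ be large in terms of $\varepsilon$.

Suppose first that $Z$ is not hyperbolic, or that $a\le A_0\rho$. Take a maximal $\varepsilon a$-separated set. A ball of radius $4a$ contains $O_\varepsilon(1)$ of its points. Keep each point with probability $1/2$, obtaining a set $S$, and use the function $\min\{2a,d(\cdot,S)\}$. With probability $\Omega_\varepsilon(1)$, the only retained point within $4a$ of $p$ is a nearest one. The function then separates $p$ and $q$ by at least $r-2\varepsilon a$.

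Otherwise, normalize $\rho=1$, so that $b=\varepsilon a$ is large. For $j\in\mathbb Z$, take independent $v_j$ uniform in the Euclidean unit ball and $\phi_j$ uniform in $[0,2\pi]$. For $u\in[jb,(j+1)b)$, put
$$s_u(z)=\cos\big(e^{-(j+2)b}\langle v_j,z\rangle+\phi_j\big),$$
and define
$$F(z,t)=\int_{\mathbb R}\big(\mathbf 1_{u>t}\,s_u(z)-\mathbf 1_{u>0}\,s_u(0)\big)\,du.$$
Then $|\partial_tF|\le1$ and $e^t|\nabla_zF|\le e^{-b}$, so $F$ is $(1+\varepsilon)$-Lipschitz.

For two points as in (2),
$$F(z,t)-F(z',t')=\int_t^{t'}s_u(z)\,du+\int_{t'}^\infty\big(s_u(z)-s_u(z')\big)\,du.$$
The range $u\ge u_0$ contributes at most $1$ in absolute value. Only $O(1/\varepsilon)$ values of $j$ occur in $[t,u_0]$. For those occurring in $[t',u_0-3b]$, we have $e^{-(j+2)b}|z-z'|\ge e^b$, so the phase difference is within $\varepsilon$ of $\pi$ modulo $2\pi$ with probability $\Omega_\varepsilon(1)$.

Hence, with probability $\Omega_\varepsilon(1)$, we have $s_u(z)\ge1-\varepsilon$ on $[t,u_0]$ and $s_u(z')\le-1+\varepsilon$ on $[t',u_0-3b]$. By (2), the difference is then at least $(1-\varepsilon)r-O(b+1)=(1-O(\varepsilon))r$. ∎

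### C.4 Proof of Theorem 3

Here implicit constants depend only on $M$ and $D$. Restricting to a subproduct, replace $m$ by $\min\{m,\lfloor\sqrt n\rfloor\}$. It suffices to rule out $k\le m^{\theta_0/2}$ for large $m$.

Fix $o\in M^m$. Apply Lemma 5 to the equal mixture of the laws of $(x,y)$, $(x,z)$, $(x,x^\gamma)$, $(x,x^\bullet)$ and $(x,o)$. Redefine $f(x)=f(o)$ whenever $(x,o)$ is bad. Each of the first four pairs has uniform marginals, so it is still bad with probability $O(1/n)$.

The image of $f$ now has diameter $\Lambda=O(\sqrt m)$. Bad pairs therefore contribute $o(1)$ to first and third moments of distances.

Apply Lemma 7 to each space form in $Y$, keep the normed factor, and take the $\ell_2$ sum. Composing with $f$ gives a random map $g$ into a normed space of dimension $K=O(k\log m)$. For all $u,v\in M^m$,
$$(1-\varepsilon)\big(d(fu,fv)-\sqrt k\big)\le\mathbb E\|gu-gv\|\le(\mathbb E\|gu-gv\|^3)^{1/3}\le(1+\varepsilon)d(fu,fv).$$
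The first inequality is Jensen's, after discarding the factors at distance less than $1$. The last is Minkowski's. In particular, $\mathbb EJ=O(1)$.

Average Lemma 6 over $g$, insert (5), and divide by $\sqrt{mt}$. This gives
$$(1-\varepsilon)\sqrt A\le(1+\varepsilon)\big(\sqrt{1+\varepsilon}+6\varepsilon\big)D\sqrt B+o(1),$$
which contradicts (4). ∎

## D Proof of the Linear Lower Bound

At most scales, a map of small distortion nearly preserves midpoints on the flat pieces of a product of trees. We show that, at such a scale, a target factor can separate two branches only by an amount comparable to its response to one source coordinate.

### D.1 Midpoint Defects

Combine the spherical and Euclidean factors into one factor $N$, and give it the cost $\Theta(x)=x^2$. Give a hyperbolic factor of curvature radius $\rho$ the cost
$$\Theta(x)=x^2+H_\rho(x),\qquad H_\rho(x)=x^2-(x-\rho)_+^2.$$
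For points $a,b,c$ in a factor, with $p=d(a,b)$, $q=d(b,c)$ and $r=d(a,c)$, define
$$\Delta(a,b,c)=2\Theta(p)+2\Theta(q)-\Theta(r).$$
The function $H_\rho$ is increasing and convex on $[0,\infty)$, and $H_\rho(2x)=4H_{\rho/2}(x)$. Hence $H_\rho(r)\le2H_{\rho/2}(p)+2H_{\rho/2}(q)$. Also, $H_\rho-H_{\rho/2}$ is nonnegative, and is at least $\rho^2/4$ on $[\rho,\infty)$. It follows that
$$\Delta\ge2p^2+2q^2-r^2\ge2(p-r/2)^2+2(q-r/2)^2\ge(p-q)^2,\tag{9}$$
and, in a hyperbolic factor,
$$\max\{p,q\}\ge\rho\ \Longrightarrow\ \Delta\ge\rho^2/2.\tag{10}$$

**Lemma 8 (Forks).** Suppose $\Delta(a,b,c)$ and $\Delta(a,b,c')$ are at most $\eta^2$. If the factor is $N$, or is hyperbolic with $\rho>2\eta$, then $d(c,c')\le4\eta$.

*Proof.* In $N$, let $v,w,w'$ be the initial vectors of minimizing geodesics from $b$ to $a,c,c'$. Nonnegative curvature gives $d(a,c)\le|v-w|$, so $|v+w|\le\eta$. Likewise $|v+w'|\le\eta$. Thus $d(c,c')\le|w-w'|\le2\eta$.

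In a hyperbolic factor, the CAT(0) inequality places the midpoints of $[a,c]$ and $[a,c']$ within $\eta/2$ of $b$. By (10), both lie within $\rho$ of $a$. On that ball, doubling geodesics from $a$ is $2\cosh(1)$-Lipschitz. ∎

Let $\mathcal G=(\frac14\mathbb Z\cap[-4,4])^4$. For a map $\varphi$ from $\mathcal G$ to a factor, let $e(\varphi)^2$ be the sum of $\Delta(\varphi(\alpha),\varphi(\frac{\alpha+\beta}2),\varphi(\beta))$ over all such triples in $\mathcal G$.

**Lemma 9 (Grids collapse to lines).** In a hyperbolic factor with $\rho\le2\eta$, suppose $e(\varphi)\le\eta$. Then there is $c\in\mathbb R^4$ such that
$$d(\varphi(\alpha),\varphi(\beta))=|\langle c,\alpha-\beta\rangle|+O(\eta)\qquad\text{for all }\alpha,\beta\in\mathcal G\cap\mathbb Z^4.$$

*Proof.* Any $j$ points of the factor map to a tree with additive error $O(\rho\log j)$ (Gromov, 1987). We may therefore work in a tree. By (9), midpoints are preserved up to $O(\eta)$.

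Take three integer points. Their images $U,V,W$ span a tripod, say with respective legs $l_1\ge l_2\ge l_3$. The points
$$\operatorname{mid}(U,\operatorname{mid}(V,W))\quad\text{and}\quad\operatorname{mid}(\operatorname{mid}(U,V),\operatorname{mid}(U,W))$$
are within $O(\eta)$ of the image of the same point of $\mathcal G$. Their distances from $U$ are $l_1/2+(l_2-l_3)/4$ and $l_1/2+(l_2+l_3)/4$. So $l_3=O(\eta)$.

Consequently, all integer images lie within $O(\eta)$ of the segment joining a farthest pair. Projecting onto it gives a real function on the integer box whose second differences, in every lattice direction, are $O(\eta)$. These second differences all vanish only for affine functions. By finite-dimensional linear algebra, the function is within $O(\eta)$ of an affine one. ∎

### D.2 Small Influences Force Long Increments

A *frame* is a random tuple $\xi=(\sigma,\tau^1,\tau^2,\tau^3)$ of vectors in $\{\pm1\}^m$. The vector $\sigma$ is uniform. Independently for each $i$, and independently of $\sigma$, the tuple $(\tau_i^1,\dots,\tau_i^4)$ is uniform among the six sign patterns with sum zero. Thus $\tau^4=-\tau^1-\tau^2-\tau^3$, and each $\tau^j$ is uniform.

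For a map $u$ from $\frac14\mathbb Z^m$ to a factor, let $e(u,\xi)=e(\varphi)$, where
$$\varphi(\alpha)=u(\alpha_0\sigma+\alpha_1\tau^1+\alpha_2\tau^2+\alpha_3\tau^3).$$
Put $\delta(\tau)=d(u(0),u(\tau))$. For uniform $\tau$, choose a quantile $s=s(u)$ with $\Pr[\delta\le s]\ge0.8$ and $\Pr[\delta\ge s]\ge0.2$.

Let $\kappa>0$ be a small absolute constant. Say that $u$ has *$\eta$-small influences* if, for every $i$, flipping the $i$th sign of a uniform $\tau$ moves $u(\tau)$ by more than $\eta$ with probability at most $\kappa$.

**Lemma 10.** If $\kappa$ is small enough, there is an absolute constant $K_0$ with the following property. Let $u$ map into a hyperbolic factor with $\rho\le2\eta$. Suppose that $u$ has $\eta$-small influences, $\Pr[e(u,\xi)>\eta]\le\kappa$, and $s>K_0\eta$. Then $\Pr[\delta>3s]>2\kappa$.

*Proof.* Normalize $s=1$ and suppose $\Pr[\delta>3]\le2\kappa$. By Markov's inequality, we can fix $\sigma$ with $1\le\delta(\sigma)\le3$ and $\Pr[e(u,\xi)>\eta\mid\sigma]\le10\kappa$. Let $\psi(\tau)$ be
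$$\tfrac12\big(d(u(\tau),u(-4\sigma))-d(u(\tau),u(4\sigma))\big),$$
clipped to $[-4,4]$.

With probability at least $1-18\kappa$, we have $e(u,\xi)\le\eta$ and $\delta(\tau^j)\le3$ for all four $j$. On this event, take $c$ from Lemma 9 with $c_0\ge0$, and put $c_4=-c_1-c_2-c_3$. Then $c_0\ge1-O(\eta)$ and $|c_j|\le3+O(\eta)\le4c_0$ for $1\le j\le4$. Hence $\psi(\tau^j)=c_j+O(\eta)$. It follows that
$$\mathbb E\Big(\sum_{j=1}^4\psi(\tau^j)\Big)^2=O(\eta^2+\kappa),\qquad\mathbb E\psi^2\ge0.1.$$

The $\tau^j$ have pairwise correlation $-1/3$. The first expectation therefore equals $\sum_S\hat\psi(S)^2\big(4+12(-1/3)^{|S|}\big)$, and the weight is at least $3$ unless $|S|=1$. So the linear part $\psi_1=\sum_ia_i\tau_i$ satisfies
$$\mathbb E(\psi-\psi_1)^2=O(\eta^2+\kappa),\qquad|a|\ge1/4.$$
Small influences give $|a_i|\le\eta/2+4\kappa$.

By the Berry–Esseen theorem, $\Pr[\psi_1\ge5]\ge\Pr[\mathcal N(0,1)\ge20]-O(\eta+\kappa)$. But $\psi\le4$, so this probability is $O(\eta^2+\kappa)$. This is a contradiction when $\kappa$ and $\eta<1/K_0$ are small enough. ∎

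### D.3 One Factor Cannot Separate Many Branches

Let
$$W_\sigma=\{\sigma,2\sigma\}\cup\{2\sigma+\tau,\ 4\sigma+2\tau:\tau\in\{\pm1\}^m\}.$$
Every $w\in W_\sigma$ satisfies $1\le\sigma_iw_i\le6$ for all $i$.

**Lemma 11.** Let $u,u'$ and $(u^\sigma)_{\sigma\in\{\pm1\}^m}$ map into one factor, with $u^\sigma=u$ on $W_\sigma$ and $u^\sigma=u'$ on $W_{-\sigma}$. Suppose
$$\Pr\big[\max\{e(u,\xi),e(u',\xi),e(u^\sigma,\xi)\}>\eta\big]\le\kappa.$$
If the factor is hyperbolic, suppose also that $u$ and $u'$ have $\eta$-small influences. Then $d(u(0),u'(0))\le C\eta$.

*Proof.* Choose $\sigma$ satisfying three conditions:

- the displayed event has conditional probability at most $2\kappa$;
- $\delta(\sigma)\le s(u)$;
- $d(u'(0),u'(-\sigma))\le s(u')$.

These fail with probabilities at most $0.5$, $0.2$ and $0.2$, so such a $\sigma$ exists. By symmetry, it suffices to bound $d(u(0),u^\sigma(0))$.

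Under both $u$ and $u^\sigma$, the triple $(2\sigma,\sigma,0)$ has defect at most $\eta^2$. Lemma 8 settles the factor $N$ and the case $\rho>2\eta$. If $s\le K_0\eta$, then (9) puts both points within $(K_0+2)\eta$ of $u(\sigma)$.

In the remaining case, Lemma 10 supplies a frame with this $\sigma$, with all three defects at most $\eta$, and with $\delta(\tau^1)>3s$. Enlarging $K_0$ if necessary, the vector of Lemma 9 satisfies $|c_1|\ge2|c_0|$. For $y_\pm=u(2\sigma\pm\tau^1)$, this gives
$$d(y_+,u(0))+d(u(0),y_-)\le d(y_+,y_-)+O(\eta).$$
Applying (9) to the triples $(0,\,2\sigma\pm\tau^1,\,4\sigma\pm2\tau^1)$ gives
$$|d(u^\sigma(0),y_\pm)-d(u(0),y_\pm)|\le2\eta.$$
The hyperbolic four-point inequality now yields
$$\begin{aligned}d(u(0),u^\sigma(0))+d(y_+,y_-)&\le\max_\pm\big\{d(u(0),y_\pm)+d(u^\sigma(0),y_\mp)\big\}+O(\rho)\\&\le d(y_+,y_-)+O(\eta).\qquad∎\end{aligned}$$

### D.4 Proof of Theorem 4

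For a large absolute constant $C_2$, replace $m$ by $\min\{m,\lfloor n/C_2\rfloor\}$, and put $L=\min\{m,\lfloor\log_2R-C_2\rfloor\}$. If $L<1$, the theorem follows from $D\ge1$.

Otherwise, put $h=2^{L+5}$. By (3), we may take the source to be $T_h^m$, at the cost of a constant factor in $D$. We will show that $D^2\ge\min\{L,m/k\}/C$.

**Flats and branches.** Let $\omega$ be a uniform $m$-tuple of leaves, and let $t$ be uniform in $(\mathbb Z/2h\mathbb Z)^m$. Write $|t_i|$ for the cyclic distance from $t_i$ to zero. Let $\omega[t]\in T_h^m$ have as its $i$th coordinate the ancestor of $\omega_i$ at depth $|t_i|$. Choose $\ell$ uniformly from $\{4,8,\dots,2^{L+1}\}$. All these choices are independent of each other and of the frame.

Call $i$ *active* if $|t_i|\ge6\ell$. Obtain $\omega'$ by flipping bit number $|t_i|-\ell+1$ of $\omega_i$ for every active $i$. Each $i$ is active with probability at least $1/2$. So with probability at least $1/3$, at least $m/4$ coordinates are active, and then
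$$d(\omega[t],\omega'[t])^2\ge m\ell^2.\tag{11}$$

Obtain $\omega^\sigma$ by making only the flips for which $\sigma_i$ points from $t_i$ toward zero, with a fixed convention at $|t_i|=h$. Since $1\le\sigma_iw_i\le6$ on $W_\sigma$,
$$\begin{aligned}\omega^\sigma[t+\ell w]&=\omega[t+\ell w]&&(w\in W_\sigma),\\ \omega^\sigma[t+\ell w]&=\omega'[t+\ell w]&&(w\in W_{-\sigma}).\end{aligned}\tag{12}$$
Given $(\ell,t,\xi)$, each of $\omega,\omega',\omega^\sigma$ is uniform.

**Fixing the map.** Write $\alpha\cdot\xi=\alpha_0\sigma+\sum_{j=1}^3\alpha_j\tau^j$. Apply Lemma 5 to the equal mixture of:

- a uniform pair from the grid $(\omega[t+\ell\,\alpha\cdot\xi])_{\alpha\in\mathcal G}$;
- the pair $(\omega[t],\omega'[t])$;
- the *flip pair* $(\omega[t+\ell\tau],\omega[t+\ell\tilde\tau])$, where $\tau$ is uniform and $\tilde\tau$ flips one uniform coordinate.

We obtain $f=(f_0,\dots,f_k)$, with $f_0$ taking values in $N$. The grid contains a bad pair with probability $O(1/n)$.

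For each factor $j$, put $u_j(w)=f_j(\omega[t+\ell w])$, and define $u'_j,u_j^\sigma$ similarly. Let $\mathcal E$ be the event that the grids of $\omega$, $\omega'$ and $\omega^\sigma$ each contain only good pairs. Set
$$V_j=\mathbb E_\xi\Big[\big(e(u_j,\xi)^2+e(u'_j,\xi)^2+e(u^\sigma_j,\xi)^2\big)\mathbf 1_{\mathcal E}\Big].$$

**The defects telescope.** Fix a midpoint triple in $\mathcal G$ with step $\beta$. Let $a_\ell$ be the expected total cost $\sum_j\Theta_j$ of the image of the pair $(\omega[t],\omega[t+\ell\,\beta\cdot\xi])$, counted only when that pair is good. Then $0\le a_\ell\le CD^2m\ell^2$.

Let $p_\ell=\Pr[\mathcal E^c\mid\ell]$. Since $t$ is uniform, the expected total defect of this triple on $\mathcal E$, at scale $\ell$, is at most
$$4a_\ell-a_{2\ell}+CD^2m\ell^2p_\ell.$$
After division by $\ell^2$, the first two terms telescope over the $L$ scales. Also, $\sum_\ell p_\ell=O(L/n)=O(1)$. Summing over the triples gives
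$$\mathbb E\sum_jV_j/\ell^2\le CD^2m/L.\tag{13}$$

**Conclusion.** Call $(\ell,\omega,t)$ *regular* if:

- (11) holds and the pair $(\omega[t],\omega'[t])$ is good;
- $\Pr_\xi[\mathcal E^c]\le\kappa/2$;
- for each $i$, the flip pairs in coordinate $i$ for $\omega$ and $\omega'$ are each bad with conditional probability at most $\kappa$.

By Markov's inequality and a union bound over $i$, regularity has probability at least $1/3-O(m/n)\ge1/4$.

For a regular choice, (12) and Markov's inequality verify the hypotheses of Lemma 11 with
$$\eta_0^2=2V_0/\kappa,\qquad\eta_j^2=2V_j/\kappa+4D^2\ell^2\quad(1\le j\le k).$$
Here we use that a good flip pair has image distance at most $2D\ell$. Therefore
$$m\ell^2\le d\big(f(\omega[t]),f(\omega'[t])\big)^2\le C\sum_jV_j+CkD^2\ell^2.$$
Divide by $\ell^2$, integrate over the regular choices, and use (13). We obtain $m\le CD^2(m/L+k)$, as required. ∎

## References

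- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.
- I. Benjamini, Y. Makarychev. Dimension reduction for hyperbolic space. *Proc. AMS*, 2009.
- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.
- I. Chami, A. Gu, D. Nguyen, C. Ré. HoroPCA: Hyperbolic dimensionality reduction via horospherical projections. *ICML*, 2021.
- C. Deng, J. Gao, K. Lu, F. Luo, C. Xin. Locality sensitive hashing in hyperbolic space. *SoCG*, 2026. arXiv:2603.19724.
- A. Eskin, D. Fisher, K. Whyte. Coarse differentiation of quasi-isometries I. *Ann. of Math.*, 2012.
- X. Fan, C.-H. Yang, B. Vemuri. Nested hyperbolic spaces for dimensionality reduction and hyperbolic NN design. *CVPR*, 2022.
- J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.
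- E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.
- M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, 1987.
- A. Gu, F. Sala, B. Gunel, C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.
- W. Johnson, A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom.*, 2010.
- J. Lee, A. Naor, Y. Peres. Trees and Markov convexity. *GAFA*, 2009.
- N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- N. Linial, A. Magen. Least-distortion Euclidean embeddings of graphs: products of cycles and expanders. *J. Combin. Theory B*, 2000.
- J. Liu, W. Yu, Y. Li, Y. Chen, R. Ying, M. Yang, I. King. RAP: Radial-angular random projection for hyperbolic representations. arXiv:2611.34298, 2026.
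- J. Matoušek. On embedding trees into uniformly convex Banach spaces. *Israel J. Math.*, 1999.
- E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
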